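\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\sC}{\mathsf{C}}\newcommand{\E}{\mathbb{E}}
\newcommand{\HD}{\mathrm{HD}}\newcommand{\FD}{\mathrm{FD}}

\begin{document}

\title{On Network Simplification for Gaussian Half-Duplex Relay Networks of Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
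\maketitle

\begin{abstract}
How many of the $N$ relays of a Gaussian Half-Duplex (HD) network must stay active to keep a fraction $1-\varepsilon$ of its capacity? We show that, in feed-forward networks and in reciprocal networks, the rank $M$ of the channel matrix takes the place of $N$ in the answer. In a feed-forward network with $L$ layers of relays, $O(ML/\varepsilon)$ relays always suffice, up to an additive loss of $O(M\log N)$ bits in approximate capacity. For $M>L$ and $\varepsilon<1/8$, this number is optimal up to an absolute constant. In particular, for diamond networks with $n_s$ source antennas and $n_d$ destination antennas, the worst-case fraction kept by the best $k$ relays is $k/(k+\Theta(n_s+n_d))$ for every $k$. The same results hold in Full-Duplex (FD). In reciprocal networks of arbitrary topology, $O(M^2/\varepsilon^2)$ HD relays or $O(M^2/\varepsilon)$ FD relays suffice, with the same additive loss. A network that is neither feed-forward nor reciprocal may need all of its relays even if it has rank one. The guarantees carry over to the Shannon capacity when $N$ is replaced by the total number of antennas.
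\end{abstract}

\section{Introduction}
The study of wireless network simplification began with a theorem on single-antenna Gaussian Full-Duplex (FD) diamond networks: however large the number $N$ of relays, some $k$ of them keep a fraction $\frac{k}{k+1}$ of the capacity, up to an additive gap~\cite{NOF}. Cardone, Fragouli and Tuninetti~\cite{CFT} took the problem to Half-Duplex (HD) relays. They treated $k\in\{1,2\}$, found that the guarantee deteriorates as $N$ grows, and left larger $k$ open. Here we consider the question behind these results: in which networks does a number of relays that is independent of $N$ carry almost all of the capacity, and how large must this number be?

Such a guarantee bounds the number of nodes that have to be powered, synchronized and scheduled. Two obstacles stand in its way. First, with several antennas or several layers, a relay is no longer described by two link capacities, so the relays cannot be sorted by strength. Second, the value of an HD cut is an average over many listen/transmit states, and different relays may matter in each state.

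We show that the relevant parameter is the rank $M$ of the channel matrix. In a feed-forward network with $L$ relay layers, the best $k$ relays lose a fraction $O(ML/k)$ of the approximate capacity, plus $O(M\log N)$ bits. This holds in HD and in FD, and examples show that the order of neither term can be improved in general. For diamond networks we obtain the worst-case fraction for every $k$ and every number of terminal antennas, up to one absolute constant. We also obtain fractions that are independent of $N$ and tend to one for reciprocal networks of bounded rank and arbitrary topology. Our constants are large, so these results determine orders of growth and not exact fractions.

The proof assigns a flow to each relay and temporarily lets the relays with small flow operate in FD. It then concentrates their flow on few relays by solving linear programs. The main step is a counting argument: if the optimal flow stays spread out, then low rank gives the objective function a short description, which most objective functions do not have. Finally, the surviving relays of small flow return to HD by tossing independent coins.

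\smallskip
\noindent{\bf Related Work.}
For single-antenna HD diamond networks, two relays keep half of the approximate capacity~\cite{BFO}. The fractions $\frac14$ for $k=1$ and $\frac12$ for $k=2$ are tight as $N\to\infty$~\cite{CFT,CEFT}. The exact fraction is $\frac{N-1}{N}$ for $k=N-1$~\cite{CEFT} and $1/(2+2\cos\frac{2\pi}{N+2})$ for $k=1$~\cite{JMC}. For general $k$, a fraction $\frac kN$ is guaranteed~\cite{CEFT}. We know of no published HD guarantee that is independent of $N$ and exceeds $\frac12$.

In FD, special diamond networks with multiple antennas were treated in~\cite{NEOF}, and layered networks in~\cite{ESF16,ESF17}. The best route in a general network may keep only a fraction $1/(\lfloor N/2\rfloor+1)$~\cite{ESF17}. That paper explains the better behavior of diamond networks, informally, by the small dimension of their cuts. The rank of a cut also governs the capacity approximation of~\cite{KOE}. Independent random switching of HD relays was studied in~\cite{BSF}.

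We borrow several ideas from combinatorics: the set-pair inequality of Bollob\'as~\cite{Bol}, the use of a random linear objective to push variables to their bounds~\cite{ES}, $\varepsilon$-net sampling~\cite{HW,Cla}, and the sampling identity of~\cite{GW}.

\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the guarantees, derives them from a sequence of lemmas, gives the worst-case examples and compares HD with FD. Section~\ref{sec:concl} lists what remains open. The lemmas are proved in the appendices.

\section{System Model and Known Results}
\label{sec:model}
We write $[a:b]$ for the integers from $a$ to $b$, and $x(\cA)=\sum_{i\in\cA}x_i$. For a set function $g$, we write $g(i|\cP)=g(\cP\cup\{i\})-g(\cP)$. Logarithms are in base two.

The source is node $0$, the relays form the set $\cN=[1:N]$, and the destination is node $N+1$. We put $\cT=[0:N]$ and $\cR=[1:N+1]$. Each node may have any number of antennas, and $\nu$ is the total number. In HD, node $j\in\cR$ observes
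\begin{align}
Y_j=(1-S_j)\sum_{i\in\cT\setminus\{j\}}S_iH_{ji}X_i+Z_j. \label{eq:model}
\end{align}
Here $S_i=1$ if node $i$ transmits and $S_i=0$ if it listens, with $S_0=1$ and $S_{N+1}=0$. The state of a relay is part of its channel input~\cite{Kra}. Each antenna has unit average power, the noises are independent standard complex Gaussian, and the matrices $H_{ji}$ are fixed and known to all nodes. In FD, the factors $S_i$ and $1-S_j$ are absent.

Let $H$ be the block matrix $(H_{ji})_{j\in\cR,i\in\cT}$. The blocks $H_{ii}$ do not enter~\eqref{eq:model} and may be chosen freely. Throughout, $M\ge1$ is an integer with $\operatorname{rank}H\le M$. We consider the following classes.
\begin{itemize}
\item A network is \emph{feed-forward of depth $L$} if its relays can be split into layers $1,\dots,L$ so that $H_{ji}=0$ unless $j$ is in a strictly later layer than $i$. The source is layer $0$ and the destination is layer $L+1$. Links may skip layers.
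\item A \emph{diamond network} has depth one and no direct link. If the source has $n_s$ antennas and the destination has $n_d$, then $\operatorname{rank}H\le n_s+n_d$, whatever the number of relay antennas.
\item A network is \emph{reciprocal} if $H_{ji}=H_{ij}^{\mathsf T}$ for all distinct relays $i,j$. For instance, propagation through $M$ scatterers, $H_{ji}=\sum_{t=1}^Ma_{j,t}a_{i,t}^{\mathsf T}$, is reciprocal and has rank at most $M$.
\end{itemize}

For $\cA\subseteq\cT$ and $\cB\subseteq\cR$, let $H_{\cB,\cA}$ be the corresponding submatrix and
\[
f(\cA,\cB)=\log\det\big(I+H_{\cB,\cA}H_{\cB,\cA}^\dagger\big).
\]
This is nondecreasing in each argument and vanishes if either argument is empty. It is also submodular~\cite{PE,RV}, in the sense that
\begin{align}
f(\cA\cup\cA',\cB\cap\cB')+f(\cA\cap\cA',\cB\cup\cB')\le f(\cA,\cB)+f(\cA',\cB'). \label{eq:sub}
\end{align}
Indeed, for $Y=HX+Z$ with standard Gaussian $X$, the function $f(\cA,\cB)$ differs from the joint entropy $h(Y_\cB,X_{\cT\setminus\cA})$ by a modular function. In particular, $f$ is subadditive in each argument.

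A \emph{schedule} is a distribution $\lambda$ on the states $s\in\{0,1\}^N$. Let $\cT_s$ and $\cR_s$ be the nodes that transmit and listen in state $s$. A \emph{cut} of $\cK\subseteq\cN$ is a partition $(\cA,\cB)$ of $\cK\cup\{0,N+1\}$ with $0\in\cA$ and $N+1\in\cB$. When only the relays in $\cK$ are used, the \emph{approximate capacities} are
\begin{align}
\sC^\HD_\cK=\max_\lambda\min_{(\cA,\cB)}\sum_s\lambda_sf(\cA\cap\cT_s,\cB\cap\cR_s),\qquad
\sC^\FD_\cK=\min_{(\cA,\cB)}f(\cA,\cB),
\end{align}
where the minima are over the cuts of $\cK$. We put $\sC_{k,N}=\max_{|\cK|\le k}\sC_\cK$. A statement without superscripts is asserted both in HD and in FD.

Approximate capacities are known to be within a channel-independent gap of the Shannon capacity $\bar\sC_\cK$~\cite{LKEC,CTKS}. We use the following form, which adapts the argument of~\cite{KOE} to HD. It is proved in Appendix~\ref{app:gap}.

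\begin{lem}\label{lem:gap}
For every $\cK\subseteq\cN$ we have $|\bar\sC_\cK-\sC_\cK|\le4M\log(\nu+1)$.
\end{lem}

\section{Retaining a Fraction of the Capacity}
\label{sec:main}
Our main results are the next three theorems. In them, $c$ is an absolute constant and $k\ge1$ is arbitrary. A \emph{high-SNR sequence} is a sequence of networks with the same nodes and antennas along which $\sC_\cN\to\infty$.

\begin{thm}\label{thm:depth}
In every feed-forward network of depth $L$ and rank at most $M$,
\begin{align}
\sC_{k,N}\ge\Big(1-\frac{cML}{k}\Big)\sC_\cN-cM\log(N+1). \label{eq:main}
\end{align}
Conversely, for all $k$, $L$ and $M>L$, there is a high-SNR sequence of such networks with
\[
\lim\frac{\sC_{k,N}}{\sC_\cN}\le1-\min\Big\{\frac{ML}{32k},\frac18\Big\}.
\]
\end{thm}

\begin{thm}\label{thm:diamond}
In every diamond network, with $M=n_s+n_d$,
\[
\sC_{k,N}\ge\frac{k}{k+cM}\,\sC_\cN-cM\log(N+1).
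\]
Conversely, for all $k$, $n_s$ and $n_d$, there is a high-SNR sequence of diamond networks with $\lim\sC_{k,N}/\sC_\cN\le k/(k+M/32)$.
\end{thm}

\begin{thm}\label{thm:recip}
In every reciprocal network of rank at most $M$,
\begin{align*}
\sC^\HD_{k,N}&\ge\Big(1-\frac{cM}{\sqrt k}\Big)\sC^\HD_\cN-cM\log(N+1),\\
\sC^\FD_{k,N}&\ge\Big(1-\frac{cM^2}{k}\Big)\sC^\FD_\cN-cM\log(N+1).
\end{align*}
\end{thm}

\begin{rem}
By Lemma~\ref{lem:gap}, all three theorems hold for the Shannon capacity, with additive term $(c+8)M\log(\nu+1)$.
\end{rem}

\begin{rem}
The order of the additive term cannot be lowered, even for diamond networks. Let $M$ be even, and place $M/2$ decoupled single-antenna diamond networks side by side, each with $n=2N/M$ relays. Give the source links power gain $n$ and the destination links power gain $1/k$. Then $\sC_{k,N}\le\log e$. Letting all relays listen together for half of the time gives $\sC_\cN\ge\frac M4\log(1+n/k)$, which grows as $\frac M4\log N$.
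\end{rem}

\begin{rem}
We have not optimized $c$. The proofs give $c=10^7$ in Theorem~\ref{thm:depth}, and $c=10^9$ works in all three theorems. The exact single-antenna fractions cited in the introduction are therefore stronger in the cases that they cover. We do not claim that Theorem~\ref{thm:recip} is tight.
\end{rem}

\subsection{Rank, flows and budgets}
The rank enters through the two monotone submodular functions
\[
\varphi(\cP)=f(\cP,\cR),\qquad\psi(\cP)=f(\cT,\cP),\qquad\cP\subseteq\cN.
\]
The two lemmas of this subsection are proved in Appendix~\ref{app:basic}.

\begin{lem}\label{lem:rank}
Let $g\in\{\varphi,\psi\}$, $\cP,\cQ\subseteq\cN$ and $\theta>0$.
\begin{enumerate}
\item[(a)] $\sum_{i\in\cP}\min\{\theta,g(i|\cP\setminus\{i\})\}\le M(\theta+2)$.
\item[(b)] There is $\cP^*\subseteq\cP$ with $|\cP^*|\le M(1+2/\theta)$ and $g(i|\cP^*)\le\theta$ for all $i\in\cP$. We call it a \emph{$\theta$-core} of $\cP$.
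\item[(c)] If $g(i|\cP)\le1$ for all $i\in\cQ$, then $g(\cP\cup\cQ)\le g(\cP)+M\log(N+1)$.
\end{enumerate}
\end{lem}

Suppose that the relays in $\cU\subseteq\cN$ operate in FD and the others follow a schedule $\lambda$. This mixed network is described by
\begin{align}
F(\cA,\cB)=F_{\lambda,\cU}(\cA,\cB)=\sum_s\lambda_sf\big(\cA\cap(\cT_s\cup\cU),\,\cB\cap(\cR_s\cup\cU)\big).
\end{align}
The HD network corresponds to $\cU=\emptyset$, and $F_{\lambda,\cN}=f$. The function $F$ is nondecreasing in $\cA$, $\cB$ and $\cU$, and it satisfies~\eqref{eq:sub}. Moreover, for $\cP,\cQ\subseteq\cU$,
\begin{subequations}\label{eq:marg}
\begin{align}
F(\cA\cup\cQ,\cB)-F(\cA,\cB)&\le\varphi(\cP\cup\cQ)-\varphi(\cP)&&\text{if }\cP\subseteq\cA,\\
F(\cA,\cB\cup\cQ)-F(\cA,\cB)&\le\psi(\cP\cup\cQ)-\psi(\cP)&&\text{if }\cP\subseteq\cB.
\end{align}
\end{subequations}
To see this, apply~\eqref{eq:sub} in each state with $(\cA',\cB')=(\cP\cup\cQ,\cR)$ or $(\cT,\cP\cup\cQ)$, and use monotonicity.

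A \emph{budget} is a vector $w\in\mathbb R_+^\cN$, which limits the traffic through each relay. Its value is
\begin{align}
\Gamma(w)=\min_{0\in\cA\subseteq\cT,\ N+1\in\cB\subseteq\cR}\Big\{F(\cA,\cB)+w\big(\cN\setminus(\cA\cup\cB)\big)\Big\}. \label{eq:Gamma}
\end{align}
The function $\Gamma$ is nondecreasing. The sets $\cA$ and $\cB$ may overlap, but by monotonicity the minimum is attained at a disjoint pair.

A \emph{flow of rate $R\ge0$ and defect $\sigma\ge0$} is a vector $x\in\mathbb R_+^\cN$ which, extended by $x_0=x_{N+1}=R$, satisfies
\begin{align}
x(\cA)-x(\cR\setminus\cB)\le F(\cA,\cB)+\sigma\qquad\text{for all }\cA\subseteq\cT,\ \cB\subseteq\cR. \label{eq:flow}
\end{align}
The defect is zero unless stated otherwise. Node flows of this kind were used for layered networks in~\cite{RV}. They obey a max-flow min-cut theorem.

\begin{lem}\label{lem:flow}
A flow $x$ of rate $R$ and defect $\sigma$ has $\Gamma(x)\ge R-\sigma$. Conversely, if $0\le R\le\Gamma(w)$, then there is a flow $x\le w$ of rate $R$.
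\end{lem}

\subsection{From a flow to a subnetwork}
All our guarantees come from the following statement, which makes no assumption on the topology.

\begin{prop}\label{prop:sparse}
Let $x$ be a flow of rate $R$ for $F_{\lambda,\emptyset}$ in HD, or for $f$ in FD. Then, for $k\ge9$ and $c_0=10^7$,
\[
\sC_{k,N}\ge R-c_0M\Big(\frac{x(\cN)}{k}+\log(N+1)\Big).
\]
\end{prop}

We need three lemmas on $F=F_{\lambda,\cU}$, proved in Appendices~\ref{app:halve}--\ref{app:coin}. The first is the main step. It halves the number of FD relays that have a significant budget, at a cost that does not depend on $N$.

\begin{lem}\label{lem:halve}
Let $\delta,\theta>0$ and $D\ge4\delta$. Let $\cJ\subseteq\cU$ satisfy $|\cJ|\le n$, $w(\cJ)\le n\delta$, and $w_i\le D$ on $\cJ$. Then there is a budget $w'$, equal to $w$ outside $\cJ$, such that $w'(\cJ)\le w(\cJ)$, $w'_i\le D$ on $\cJ$, at most $n/2$ relays of $\cJ$ have $w'_i>\theta$, and
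\[
\Gamma(w')\ge\Gamma(w)-2^{14}M\delta(1+1/\theta).
\]
\end{lem}

The second lemma is cruder, but it sets small budgets exactly to zero.

\begin{lem}\label{lem:sample}
Let $\cJ\subseteq\cU$ and $\theta\ge1$. For every budget $w$ there is a budget $w'$, equal to $w$ outside $\cJ$, such that $w'_i\le\max\{w_i,2\theta\}$ for all $i$, at most $2w(\cJ)/\theta$ relays of $\cJ$ have $w'_i>0$, and
\[
\Gamma(w')\ge\Gamma(w)-12\,\theta M\log(N+1).
\]
\end{lem}

The third lemma returns the relays in $\cU$ to HD.

\begin{lem}\label{lem:coin}
Let $D>0$, let $w_i\le D$ on $\cU$, and let $\cK=\{i:w_i>0\}$. Then $\sC^\HD_\cK\ge\Gamma(w)-2M(D+2)$. This holds already for the schedule in which the relays of $\cK\setminus\cU$ follow $\lambda$ and those of $\cK\cap\cU$ toss independent fair coins.
\end{lem}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sparse}]
Let $h$ be the least positive integer with $2^h\ge\log(N+1)$, and put
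\[
q=\lfloor k/9\rfloor,\qquad\Lambda=2^h,\qquad\Delta=\frac{x(\cN)}{q}+\Lambda,\qquad\beta=\frac{h}{8\Lambda}.
\]
Call relay $i$ \emph{light} if $x_i\le\Delta$. Since $x(\cN)\le q\Delta$, at most $q$ relays are not light. In HD let $\cU$ be the set of light relays, and in FD let $\cU=\cN$. Enlarging $\cU$ only increases $F$, so Lemma~\ref{lem:flow} gives $\Gamma(x)\ge R$. We start from $w=x$ and change only the budgets of light relays.

\emph{Step 1.} Apply Lemma~\ref{lem:sample} to the light relays with $\theta=\Delta/\Lambda\ge1$. This lowers $\Gamma$ by at most $12M\Delta$. It leaves at most $2q\Lambda$ light relays with positive budget. Each of these budgets is at most $\Delta$, and their total is at most $q\Delta+2\theta\cdot2q\Lambda=5q\Delta$.

\emph{Step 2.} Consider a set of at most $2q\Lambda$ light relays whose budgets are at most $D=5\Delta$ and total at most $\mu$, where $0<\mu\le5q\Delta$. A \emph{pass} over this set applies Lemma~\ref{lem:halve} $h$ times, with
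\[
n=2q\Lambda,\ q\Lambda,\ \dots,\ 4q,\qquad\delta=\mu/n,\qquad\theta=\beta\delta.
\]
After each application we set aside the relays with budget at most $\theta$, leaving their budgets in place, and continue with the others. The condition $D\ge4\delta$ holds because $n\ge4q$.

At most $2q$ relays survive the pass. Each application sets aside a budget of at most $n\theta=\beta\mu$, so the total set aside is at most $h\beta\mu$. The pass lowers $\Gamma$ by at most
\[
2^{14}M\Big(\frac{\mu}{2q}+\frac h\beta\Big)\le\frac{21}{2}\,2^{14}M\Delta.
\]
Run one pass on the relays left by Step 1, with $\mu=5q\Delta$. Run a second pass on the relays set aside by the first, with $\mu=5q\Delta h\beta$; this is allowed because $h\beta<1$. Since $h^4\le21\cdot2^h$, the budget set aside by the second pass is at most
\[
5q\Delta(h\beta)^2=\frac{5q\Delta h^4}{64\Lambda^2}\le\frac{2q\Delta}{\Lambda}.
\]

\emph{Step 3.} Apply Lemma~\ref{lem:sample} with $\theta=\Delta/\Lambda$ to the relays set aside by the second pass. At most $4q$ of them keep a positive budget, and $\Gamma$ falls by at most $12M\Delta$.

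The support $\cK$ of the final budget $w$ has at most $q+2q+2q+4q\le k$ relays, and every light budget is at most $5\Delta$. In FD,~\eqref{eq:Gamma} gives $\sC^\FD_\cK\ge\Gamma(w)$. In HD, Lemma~\ref{lem:coin} and $\Delta\ge2$ give $\sC^\HD_\cK\ge\Gamma(w)-12M\Delta$. In both cases,
\[
\sC_\cK\ge R-(36+21\cdot2^{14})M\Delta.
\]
The claim follows from $\Delta\le18x(\cN)/k+2\log(N+1)$.
\end{IEEEproof}

\subsection{The case of depth $L$}
We prove Theorem~\ref{thm:depth}. Let $R=\sC_\cN$ and, in HD, let $\lambda$ be an optimal schedule. The budget $w_i\equiv R$ has $\Gamma(w)\ge R$, so there is a flow $x$ of rate $R$.

Let $\cA$ consist of the relays in layers $l,\dots,L$ and $\cB$ of those in layers $1,\dots,l$. Then $F(\cA,\cB)=0$, and~\eqref{eq:flow} says that layer $l$ carries a total flow of at most $R$. Hence
\begin{align}
x(\cN)\le LR. \label{eq:load}
\end{align}
Proposition~\ref{prop:sparse} now gives~\eqref{eq:main} with $c=c_0$. For $k<9$ the bound is trivial. The converse follows from the next construction.

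\noindent{\bf Example.}
Fix integers $m,n\ge1$ and let $\rho\to\infty$. Hop $l\in[0:L]$, from layer $l$ to layer $l+1$, consists of $m_l$ non-interfering channels, where $m_0=1$ and $m_1=\dots=m_L=m$. Layer $l\in[1:L]$ contains two copies of a single-antenna relay for each triple
\[
(a,p,q)\in\{0,\tfrac1n,\dots,1\}\times[1:m_{l-1}]\times[1:m_l].
\]
This relay has \emph{position} $a$, listens on channel $p$ of hop $l-1$, and transmits on channel $q$ of hop $l$. The source has one antenna and position $0$. The destination has position $1$ and one antenna on each channel of hop $L$. On a channel of hop $l$, the gain from position $a$ to position $a'$ is $\rho^{(a'-a)/(2m_l)}$.

The channels are rank-one blocks of $H$ with disjoint rows and columns, so $H$ has rank $1+mL$. We measure rates in units of $\log\rho$ and pass to the limit. A channel of hop $l$ then contributes $\max\{a'-a,0\}/m_l$ to $f(\cA,\cB)$. Here $a$ is the least position of its transmitters in $\cA$, and $a'$ is the greatest position of its receivers in $\cB$. The contribution is zero if either set is empty.

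\emph{The whole network.} Consider an FD cut of a single copy of the relays. Let $a^+_{l,p}$ be the greatest position of a relay of layer $l$ in $\cB$ that listens on $p$, or $0$ if there is none. Let $a^-_{l,q}$ be the least position of a relay of layer $l$ in $\cA$ that transmits on $q$, or $1$ if there is none. Since all triples occur, $a^-_{l,q}\le a^+_{l,p}+1/n$ for all $p,q$. Write $\bar a^{\pm}_l$ for the averages over the channels, with $\bar a^-_0=0$ and $\bar a^+_{L+1}=1$. The cut has value at least
\[
\sum_{l=0}^L(\bar a^+_{l+1}-\bar a^-_l)\ge1-\frac Ln.
\]
In HD, use two complementary states of equal duration. In one of them the first copies transmit in odd layers and listen in even layers, while the second copies do the opposite. Every HD cut value is then the average of two single-copy FD cut values. Thus $\sC^\FD_\cN\ge\sC^\HD_\cN\ge1-L/n$.

\emph{Any $k$ relays.} Let $d=\min\{\frac{mL}{4k},\frac1{2L}\}$. Draw $\tau$ uniformly from $[0,\frac12]$ and put $\tau_l=\tau+\frac{l-1}{2L}$ for $l\in[1:L]$, with $\tau_0=0$ and $\tau_{L+1}=1$. Place a selected relay of layer $l$ in $\cA$ if and only if its position exceeds $\tau_l$. Its position lies in $(\tau_l,\tau_l+d]$ with probability at most $2d$. We can therefore fix $\tau$ so that this happens for at most $2kd\le mL/2$ selected relays.

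A channel of hop $l$ contributes at most $(\tau_{l+1}-\tau_l)/m_l$ to this cut, and these bounds sum to one. At least $mL/2$ channels of hops $1,\dots,L$ have no selected transmitter in $(\tau_l,\tau_l+d]$. For each of them the bound improves by $d/m$, because $\tau_{l+1}-\tau_l\ge d$. Hence $\sC^\HD_{k,N}\le\sC^\FD_{k,N}\le1-Ld/2$. Taking $n\ge4/d$, we obtain
\begin{align}
\lim\frac{\sC_{k,N}}{\sC_\cN}\le\frac{1-Ld/2}{1-Ld/4}\le1-\min\Big\{\frac{mL^2}{16k},\frac18\Big\}. \label{eq:ladder}
\end{align}
For $m=\lfloor(M-1)/L\rfloor$, the rank is at most $M$ and $mL\ge M/2$. This completes the proof of Theorem~\ref{thm:depth}.

\subsection{The case of diamond networks}
We prove Theorem~\ref{thm:diamond}. Put $k'=2c_0M$. For $k\ge k'$ we have $1-c_0M/k\ge k/(k+2c_0M)$, so~\eqref{eq:main} suffices.

For $k<k'$, use~\eqref{eq:main} to select $\cK$ with $|\cK|\le k'$ and $R:=\sC_\cK\ge\frac12\sC_\cN-c_0M\log(N+1)$. Take a flow of rate $R$ in the network $\cK$. By~\eqref{eq:load} its total is at most $R$. Keep the $k$ relays of largest flow, so that the discarded ones carry at most $(1-k/k')R$. By Lemma~\ref{lem:flow}, every cut of the retained relays has value at least $kR/k'$. The guarantee follows with $c=4c_0$.

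\noindent{\bf Example.}
Let $m=\max\{n_s,n_d\}\ge M/2$. Transposing $H$ and exchanging the terminals preserves all approximate capacities, so we may assume $m=n_d$. We connect only one source antenna.

If $k\ge m/2$, then~\eqref{eq:ladder} with $L=1$ gives a ratio of at most $1-\frac m{16k}\le k/(k+M/32)$.

If $k<m/2$, take $m$ relays with source links of power gain $\rho^{2m}$, and connect relay $i$ only to destination antenna $i$, with power gain $\rho$. In units of $\log\rho$, any $k$ relays achieve at most $k$. The whole network achieves $2m/3$ when all relays listen together for a third of the time. The ratio is at most $\frac{3k}{2m}\le k/(k+M/32)$.

\subsection{The case of reciprocal networks}
Without layers, we need a substitute for~\eqref{eq:load}. The next lemma, proved in Appendix~\ref{app:recip}, says that a reciprocal network of low rank never needs long routes.

\begin{lem}\label{lem:recip}
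In a reciprocal network, let $F$ be $F_{\lambda,\emptyset}$ or $f$, and let $R$ be its minimum over the cuts of $\cN$. Suppose that $f(\cA,\cB)\le\gamma F(\cA,\cB)$ for all disjoint $\cA,\cB$, where $\gamma\ge1$. Then there is a flow $x$ of rate $R$ with
\[
x(\cN)\le19\gamma MR+4M^2\log(N+1).
\]
\end{lem}

To prove Theorem~\ref{thm:recip} we may assume $k\ge9M^2$, since otherwise both bounds are trivial. Lemma~\ref{lem:recip} and Proposition~\ref{prop:sparse} then give
\begin{align}
\sC_{k,N}\ge R-\frac{19c_0\gamma M^2}{k}R-2c_0M\log(N+1). \label{eq:recip}
\end{align}
In FD we take $\gamma=1$ and are done.

In HD, let $\varepsilon=M/\sqrt k$. Mix an optimal schedule, with weight $1-\varepsilon$, and the uniform schedule, with weight $\varepsilon$. Then $(1-\varepsilon)\sC^\HD_\cN\le R\le\sC^\HD_\cN$. For disjoint $\cA,\cB$, consider a state together with the three states obtained by flipping the relays of $\cA$, of $\cB$, or of both. By subadditivity, the four values $f(\cA\cap\cT_s,\cB\cap\cR_s)$ sum to at least $f(\cA,\cB)$. The uniform schedule therefore yields at least $f(\cA,\cB)/4$, and we may take $\gamma=4/\varepsilon$. Now~\eqref{eq:recip} gives the HD bound with $c=1+76c_0$.

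\noindent{\bf Example.}
Low rank alone gives no guarantee. Take single-antenna nodes and $H_{ji}=\rho^{(2+i-j)/2}$, which has rank one. Every cut has some $i\in\cA$ with $i+1\in\cB$, so alternating the odd and even relays gives $\sC_\cN\ge\frac12\log\rho$. If relay $j$ is removed, all gains from the nodes before $j$ to the nodes after $j$ are at most one. Hence $\sC_{N-1,N}$ stays bounded as $\rho\to\infty$.

\subsection{HD versus FD}
\noindent$\bullet$ {\bf In feed-forward networks, HD changes the worst-case number of relays by at most a constant factor.}
For $M>L$ and $\varepsilon<\frac18$, Theorem~\ref{thm:depth} shows that this number is $\Theta(ML/\varepsilon)$ in both modes. Thus the deterioration with $N$ found in~\cite{CFT} does not affect its order.

\noindent$\bullet$ {\bf The selected relays may have to be rescheduled.}
The partition arguments of~\cite{CFT,CEFT} run the subnetwork with an optimal schedule of the whole network. Consider a single-antenna diamond network with $N\ge2$ and equal links. Letting the relays listen one at a time, each for a fraction $1/N$ of the time, is optimal at high SNR. Under this schedule any $k$ relays keep only a fraction $k/N$. Our proof keeps the original schedule only for the relays of large flow.

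\noindent$\bullet$ {\bf Redundancy removes the HD penalty.}
Consider any topology of rank at most $M$, and suppose that $\sC^\FD_\cK\ge R$ whenever $|\cN\setminus\cK|<t$, where $t\ge1$ is an integer. The budget $w_i\equiv R/t$ then has $\Gamma(w)\ge R$ for $F=f$. Lemma~\ref{lem:coin} with $\cU=\cN$ gives
\[
\sC^\HD_\cN\ge\Big(1-\frac{2M}{t}\Big)R-4M,
\]
with a schedule that does not depend on the channels. This gives a precise form to the suggestion in~\cite{CFT} that schedule optimization may matter less in large networks.

\section{Conclusions and Future Work}
\label{sec:concl}
For feed-forward Gaussian networks of depth $L$ and rank $M>L$, we determined the worst-case number of relays that keep a fraction $1-\varepsilon$ of the capacity, up to an additive gap. For $\varepsilon<\frac18$ it is $\Theta(ML/\varepsilon)$, in HD as well as in FD. For reciprocal networks of any topology, a number that depends only on $M$ and $\varepsilon$ suffices.

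The best constants remain open. So does the correct order for reciprocal networks, in particular whether $\varepsilon^{-2}$ can be replaced by $\varepsilon^{-1}$ in HD.

\appendices

\section{Proof of Lemma~\ref{lem:gap}}
\label{app:gap}
We treat HD. The FD proof is the same with the states omitted. We may assume $M\le\nu$.

For achievability, use noisy network coding~\cite{LKEC} with an optimal schedule as the time-sharing variable $S$. For independent inputs and quantized outputs $\hat Y$, it achieves the minimum over the cuts of
\[
I(X_\cA;\hat Y_\cB|X_\cB,S)-I(Y_\cA;\hat Y_\cA|X,\hat Y_\cB,S).
\]
Take standard Gaussian inputs and add Gaussian quantization noise of variance $\nu$ at each antenna. The first term is at least $F_{\lambda,\emptyset}(\cA,\cB)-M\log(1+\nu)$. The second is at most $\nu\log(1+1/\nu)\le\log e$.

For the converse, the cut-set bound gives a law of $(X,S)$ that meets the power constraints and satisfies $\bar\sC_\cK\le I(X_\cA,S_\cA;Y_\cB|X_\cB,S_\cB)$ for every cut. Let $\lambda$ be the law of $S$, and put $\cA_S=\cA\cap\cT_S$ and $\cB_S=\cB\cap\cR_S$. Given $(X_\cB,S_\cB)$, the useful output is $\tilde Y=H_{\cB_S,\cA_S}X_{\cA_S}+Z_{\cB_S}$.

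Among the columns of $H_{\cR,\cA_S}$, choose a basis of their span that has maximum volume, and let $J$ be its set of antennas. Then $|J|\le M$, so $J$ has entropy at most $M\log(\nu+1)$. By Cramer's rule, every column is a combination of the basis with coefficients of modulus at most one. Hence $\tilde Y=H_{\cB_S,J}V+Z_{\cB_S}$, where $\E\|V\|^2\le M\nu^2$.

Put $\Sigma=\E[VV^\dagger|J,S_\cB]$. Conditioning on $J$ and using the Gaussian bound on entropy, we obtain
\[
\bar\sC_\cK\le M\log(\nu+1)+\E\log\det\big(I+H_{\cB_S,J}\Sigma H_{\cB_S,J}^\dagger\big).
\]
The log-determinant is at most $f(\cA_S,\cB_S)+M\log(1+\operatorname{tr}\Sigma)$. Jensen's inequality and $1+M\nu^2\le(\nu+1)^3$ give $\bar\sC_\cK\le F_{\lambda,\emptyset}(\cA,\cB)+4M\log(\nu+1)$.

\section{Proofs of Lemmas~\ref{lem:rank} and~\ref{lem:flow}}
\label{app:basic}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:rank}]
Restricting to the column space of $H$ or of $H^\dagger$, we can write
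\[
g(\cP)=\log\det\Sigma,\qquad\Sigma=I_M+\sum_{i\in\cP}G_i,
\]
with positive semidefinite $M\times M$ matrices $G_i$. Put $W_i=\Sigma^{-1/2}G_i\Sigma^{-1/2}$.

(a) For $i\in\cP$, let $t_i=g(i|\cP\setminus\{i\})$. Then $2^{-t_i}=\det(I-W_i)\ge1-\operatorname{tr}W_i$. Since $\sum_{i\in\cP}W_i\preceq I$, it follows that $\sum_{i\in\cP}(1-2^{-t_i})\le M$. It remains to note that, for $t\ge0$,
\[
\min\{\theta,t\}\le\frac{\theta}{1-2^{-\theta}}(1-2^{-t})\le(\theta+2)(1-2^{-t}).
\]

(b) Let $\cP^*$ maximize $g(\cP')-\theta|\cP'|$ over $\cP'\subseteq\cP$. Then $g(i|\cP^*)\le\theta$ on $\cP$, and $g(i|\cP^*\setminus\{i\})\ge\theta$ on $\cP^*$. Part (a) gives $\theta|\cP^*|\le M(\theta+2)$.

(c) For $i\in\cQ\setminus\cP$ we have $1+\operatorname{tr}W_i\le\det(I+W_i)\le2$, so $W_i\preceq I$. Therefore
\[
g(\cP\cup\cQ)-g(\cP)=\log\det\Big(I+\sum_{i\in\cQ\setminus\cP}W_i\Big)\le M\log(N+1).
\]
\end{IEEEproof}

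\begin{IEEEproof}[Proof of Lemma~\ref{lem:flow}]
If $0\in\cA$ and $N+1\in\cB$, the left side of~\eqref{eq:flow} equals $R+x(\cA\cap\cB)-x(\cN\setminus(\cA\cup\cB))$. This proves the first claim.

For the second, let $b$ be a submodular function on a finite set with $b(\emptyset)=0$. Its base polytope consists of the vectors $z$ with $z(\cV)\le b(\cV)$ for all $\cV$, with equality for the whole set. By the greedy theorem of Edmonds~\cite{Edm}, the support function of this polytope is linear in $b$. Hence the base polytope of a sum is the Minkowski sum of the base polytopes.

Take as ground set the disjoint union of $\cT$ and $\cR$, so that each relay has a transmit copy and a receive copy. Identify $(\cA,\cB)$ with the subset $\cA\sqcup(\cR\setminus\cB)$. Then
\[
b_1=F(\cA,\cB),\qquad b_2=w\big(\cN\setminus(\cA\cup\cB)\big)
\]
are nonnegative, submodular, and zero on the empty set and on the whole set. The function $b_2$ is the cut function of disjoint arcs of capacity $w_i$, one from the receive copy to the transmit copy of each relay. Its base polytope therefore consists of the vectors with $x_i$ on the receive copy of $i$, $-x_i$ on the transmit copy and zero on the terminals, where $0\le x\le w$.

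Let $z$ equal $R$ at the source, $-R$ at the destination and zero elsewhere. Since $0\le R\le\Gamma(w)$, it lies in the base polytope of $b_1+b_2$. Write $z=z_1+z_2$ accordingly, and let $x$ describe $z_2$. Then $z_1$ equals $x_i$ on $\cT$ and $-x_i$ on $\cR$, and its defining inequalities are~\eqref{eq:flow} with $\sigma=0$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:halve}}
\label{app:halve}
We first show that low rank leaves room for only a few chains of closed sets. Put $m=\lfloor M(1+2/\theta)\rfloor$. For $g\in\{\varphi,\psi\}$ and $\cI\subseteq\cN$, call $\cP\subseteq\cI$ \emph{$g$-closed in $\cI$} if $g(i|\cP)>\theta$ for all $i\in\cI\setminus\cP$. The set $\cI$ itself is closed.

\begin{lem}\label{lem:count}
If $|\cI|\le n$, there are at most $\binom{n+T(m+1)}{n}$ chains $\cP_1\supseteq\dots\supseteq\cP_T$ of sets that are $g$-closed in $\cI$.
\end{lem}

\begin{IEEEproof}
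Fix $\cP_0\subseteq\cI$ and $b\ge0$. Consider the closed sets $\cP\subseteq\cP_0$ with $|\cP_0\setminus\cP|=b$, and choose a $\theta$-core $\cP^*$ of each. Suppose that $\cP$ and $\cQ$ are two such sets and $\cP^*\subseteq\cQ$. Then $g(i|\cQ)\le g(i|\cP^*)\le\theta$ for all $i\in\cP$. Since $\cQ$ is closed, $\cP\subseteq\cQ$, and so $\cP=\cQ$. Thus $\cP^*$ meets $\cP_0\setminus\cQ$ if and only if $\cP\ne\cQ$.

We now use the set-pair argument for the inequality of~\cite{Bol}. In a uniformly random ordering of $\cP_0$, the events ``all of $\cP^*$ precedes all of $\cP_0\setminus\cP$'' are pairwise disjoint. Each has probability at least $\binom{m+b}{m}^{-1}$, so there are at most $\binom{m+b}{m}$ such sets.

Choosing the members of a chain one after another, starting from $\cI$, gives the bound
\[
\sum_{b_1+\dots+b_T\le n}\ \prod_{t=1}^T\binom{m+b_t}{m}=\binom{n+T(m+1)}{n}.
\]
Both sides are the coefficient of $z^n$ in $(1-z)^{-T(m+1)-1}$.
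\end{IEEEproof}

We turn to Lemma~\ref{lem:halve}. Put
\[
\sigma=2^{14}M\delta(1+1/\theta)\ge2^{13}(m+1)\delta.
\]
If $n\le2^{14}$, setting the budgets on $\cJ$ to zero costs at most $n\delta\le\sigma$. So let $n>2^{14}$, and let $x\le w$ be a flow of rate $R=\Gamma(w)$.

For each $a\in[0:255]^\cJ$, fix a maximizer $y$ of $\sum_{i\in\cJ}a_iy_i$ over the flows of rate $R$ and defect $\sigma$ that satisfy
\[
y_i=x_i\ \ (i\notin\cJ),\qquad0\le y_i\le D\ \ (i\in\cJ),\qquad y(\cJ)\le x(\cJ).
\]
This linear program is bounded, and $x$ is feasible. Let $\cI=\{i\in\cJ:\theta<y_i<D\}$, and call $a$ \emph{bad} if $|\cI|>n/4$.

It suffices to find an $a$ that is not bad. Indeed, at most $n\delta/D\le n/4$ relays of $\cJ$ have $y_i=D$, so at most $n/2$ then have $y_i>\theta$. Let $w'$ equal $y$ on $\cJ$ and $w$ elsewhere. By Lemma~\ref{lem:flow}, $\Gamma(w')\ge\Gamma(y)\ge R-\sigma$, as required. We now show that bad vectors have short descriptions.

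\emph{The multipliers are small.}
Call $(\cA,\cB)$ \emph{tight} if $y$ meets~\eqref{eq:flow} with equality. By linear programming duality, $a$ is a nonnegative combination of the outer normals of the constraints that are active at $y$. Let $\pi(\cA,\cB)$ be the multipliers of the tight pairs, $\Pi$ their sum, and $\eta$ the multiplier of the constraint on $y(\cJ)$. Put
\[
u_i=\sum_{(\cA,\cB):\,i\in\cA}\pi(\cA,\cB),\qquad v_i=\sum_{(\cA,\cB):\,i\in\cB}\pi(\cA,\cB).
\]
The bounds $0\le y_i\le D$ are inactive on $\cI$, so
\begin{align}
a_i=u_i+v_i-\Pi+\eta\qquad(i\in\cI). \label{eq:kkt}
\end{align}
The point $x$ satisfies every constraint, and it has slack at least $\sigma$ in each flow constraint. Taking the inner product of the combination with $y-x$ gives
\[
\sigma\Pi\le\sum_{i\in\cJ}a_i(y_i-x_i)\le2^8n\delta.
\]
Consequently $\lfloor2\Pi\rfloor\le T:=\lfloor n/(16(m+1))\rfloor$.

\emph{Their level sets are closed.}
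The slack of $y$ in~\eqref{eq:flow} is nonnegative and satisfies~\eqref{eq:sub}. So if $(\cA,\cB)$ and $(\cA',\cB')$ are tight, then so are $(\cA\cup\cA',\cB\cap\cB')$ and $(\cA\cap\cA',\cB\cup\cB')$. The first components of tight pairs are therefore closed under union and intersection, and so are the second components.

Let $0<t\le\Pi$. For each family of tight pairs of total multiplier at least $t$, take the intersection of its first components. The union of these intersections is $\{i\in\cT:u_i\ge t\}$. Hence this set is the first component $\cA$ of a tight pair $(\cA,\cB)$. For $i\in\cI\setminus\cA$, the constraint at $(\cA\cup\{i\},\cB)$ and~\eqref{eq:marg} give
\[
\theta<y_i\le F(\cA\cup\{i\},\cB)-F(\cA,\cB)\le\varphi(i|\cA\cap\cI).
\]
Thus $\{i\in\cI:u_i\ge t\}$ is $\varphi$-closed in $\cI$. The same argument with $(\cA,\cB\cup\{i\})$ shows that $\{i\in\cI:v_i\ge t\}$ is $\psi$-closed in $\cI$.

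\emph{The level sets describe $a$.}
Take these sets at $t=\frac12,1,\dots,\frac12\lfloor2\Pi\rfloor$, and put copies of $\cI$ in front so that each of the two chains has length $T$. For $i\in\cI$, let $p_i$ be the total number of members of the two chains that contain $i$. Then $p_i$ equals $\lfloor2u_i\rfloor+\lfloor2v_i\rfloor$ plus an integer that does not depend on $i$.

By~\eqref{eq:kkt}, there is an integer $r$ with $p_i-2a_i\in\{r-1,r\}$ for all $i\in\cI$. Hence $a_i=\lceil(p_i-r)/2\rceil$ on $\cI$. Once the chains are known, any single $i\in\cI$ restricts $r$ to at most $2^9$ values.

\emph{Counting.}
A bad vector is determined by $\cI$, the two chains, $r$, and its entries outside $\cI$. There are at most $2^n$ choices of $\cI$. Since $T(m+1)\le n/16$, Lemma~\ref{lem:count} leaves at most $(17e)^{n/16}\le2^{3n/8}$ choices for each chain. The number of bad vectors is therefore at most
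\[
2^n\cdot2^{3n/4}\cdot2^9\cdot256^{|\cJ|-n/4}=2^{9-n/4}\,256^{|\cJ|}<256^{|\cJ|}.
\]
So some vector is not bad, which proves the lemma.

\section{Proof of Lemma~\ref{lem:sample}}
\label{app:sample}
Independently for each $i\in\cJ$ with $w_i\le\theta$, let $w'_i=2\theta$ with probability $w_i/\theta$, and let $w'_i=0$ otherwise. Leave all other entries unchanged. The expected number of positive entries on $\cJ$ is at most $w(\cJ)/\theta$. By Markov's inequality, this number exceeds $2w(\cJ)/\theta$ with probability less than $\frac12$.

Since $1-e^{-1}\ge\frac12$, every $i$ satisfies $\E e^{-w'_i/(2\theta)}\le e^{-w_i/(2\theta)}$. Put $t=10\,\theta M\log(N+1)$. For each fixed $\cV\subseteq\cU$, it follows that
\[
\mathbb P\big[w'(\cV)<w(\cV)-t\big]\le e^{-t/(2\theta)}\le(N+1)^{-7M}.
\]
For $\cP\subseteq\cU$, let $\langle\cP\rangle_g=\{i\in\cU:g(i|\cP)\le1\}$. Consider the sets
\[
\cV=\cU\setminus\big(\langle\cP\rangle_\varphi\cup\langle\cQ\rangle_\psi\big),\qquad\cP,\cQ\subseteq\cU,\quad|\cP|,|\cQ|\le3M.
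\]
There are at most $(N+1)^{6M}$ of them, and $(N+1)^{-M}\le\frac12$. By the union bound, some outcome has the required support size and satisfies $w'(\cV)\ge w(\cV)-t$ for all these sets. Fix such an outcome.

Given a pair $(\cA,\cB)$ in~\eqref{eq:Gamma}, let $\cP$ be a $1$-core of $\cA\cap\cU$ for $\varphi$, and let $\cQ$ be a $1$-core of $\cB\cap\cU$ for $\psi$. Put $\cA'=\cA\cup\langle\cP\rangle_\varphi$ and $\cB'=\cB\cup\langle\cQ\rangle_\psi$. By~\eqref{eq:marg} and Lemma~\ref{lem:rank}(c),
\[
F(\cA',\cB')\le F(\cA,\cB)+2M\log(N+1).
\]
The set $\cU\setminus(\cA'\cup\cB')$ is one of the sets $\cV$ above, and $w'=w$ outside $\cU$. Therefore
\begin{align*}
F(\cA,\cB)+w'\big(\cN\setminus(\cA\cup\cB)\big)
&\ge F(\cA',\cB')+w\big(\cN\setminus(\cA'\cup\cB')\big)-2M\log(N+1)-t\\
&\ge\Gamma(w)-12\,\theta M\log(N+1).
\end{align*}

\section{Proof of Lemma~\ref{lem:coin}}
\label{app:coin}
Fix a cut $(\cA,\cB)$ of $\cK$, and put $\cP=\cA\cap\cU$ and $\cQ=\cB\cap\cU$. Let $\cP'\subseteq\cP$ be the relays whose coins tell them to transmit, and let $\cQ'\subseteq\cQ$ be those whose coins tell them to listen. Put $\cA'=(\cA\setminus\cU)\cup\cP'$ and $\cB'=(\cB\setminus\cU)\cup\cQ'$. The HD value of the cut is $\E F(\cA',\cB')$.

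Enlarge $\cA'$ by the relays $i\in\cP\setminus\cP'$ with $\varphi(i|\cP')\le D$, and enlarge $\cB'$ by the relays $j\in\cQ\setminus\cQ'$ with $\psi(j|\cQ')\le D$. Use the resulting pair in~\eqref{eq:Gamma}. By~\eqref{eq:marg}, each added relay raises $F$ by at most its marginal. Each relay of $\cP\cup\cQ$ that is left out costs at most $D$, and $w$ vanishes outside $\cK$. Hence
\begin{align}
\Gamma(w)\le F(\cA',\cB')+\sum_{i\in\cP\setminus\cP'}\min\{D,\varphi(i|\cP')\}+\sum_{j\in\cQ\setminus\cQ'}\min\{D,\psi(j|\cQ')\}. \label{eq:coin}
\end{align}
The coin of $i$ is fair and independent of $\cP'\setminus\{i\}$. As in~\cite{GW}, this gives
\[
\E\sum_{i\in\cP\setminus\cP'}\min\{D,\varphi(i|\cP')\}=\E\sum_{i\in\cP'}\min\{D,\varphi(i|\cP'\setminus\{i\})\}\le M(D+2),
\]
where the inequality is Lemma~\ref{lem:rank}(a). The second sum obeys the same bound. Taking expectations in~\eqref{eq:coin} proves the lemma.

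\section{Proof of Lemma~\ref{lem:recip}}
\label{app:recip}
Let $\cC$ be a $1$-core of $\cN$ for $\psi$, so that $|\cC|\le3M$. By~\eqref{eq:marg} for $f$ and Lemma~\ref{lem:rank}(c),
\begin{align}
f(\cW,\cR)\le f(\cW,\cC\cup\{N+1\})+M\log(N+1)\qquad\text{for all }\cW\subseteq\cN. \label{eq:core}
\end{align}
Among the budgets with $w_i=R+1$ on $\cC$ and $\Gamma(w)\ge R$, choose one that minimizes $w(\cN\setminus\cC)$. Then $\Gamma(w)=R$. Let $x\le w$ be a flow of rate $R$. Since $\Gamma(x)\ge R$, minimality forces $x=w$ outside $\cC$.

Call a disjoint pair $(\cA,\cB)$ \emph{critical} if it attains the minimum in~\eqref{eq:Gamma}. Say that it \emph{omits} the relays outside $\cA\cup\cB$. A critical pair has $F(\cA,\cB)\le R$ and omits a total budget of at most $R$, so it omits no relay of $\cC$. By minimality, every $i\notin\cC$ with $w_i>0$ is omitted by some critical pair.

Order the pairs by increasing $\cA$ and decreasing $\cB$. The operations in~\eqref{eq:sub} preserve disjointness, and the budget term is modular on disjoint pairs. The critical pairs therefore form a lattice. Let $(\cA_t,\cB_t)$, $t\in[1:T]$, be a maximal chain in it.

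We claim that a relay $i$ omitted by a critical pair $(\cA,\cB)$ is omitted by a member of the chain. The chain runs from the least to the greatest critical pair, so $i\notin\cA_1$ and $i\notin\cB_T$. If no member omitted $i$, we would have $i\in\cB_t\cap\cA_{t+1}$ for some $t$. The critical pair
\[
\big((\cA_t\cup\cA)\cap\cA_{t+1},\ (\cB_t\cap\cB)\cup\cB_{t+1}\big)
\]
would then omit $i$ and lie strictly between members $t$ and $t+1$. This contradicts maximality.

Split $[1:T]$ into at most $3M+1\le4M$ intervals on which $\cC\cap\cA_t$ is constant. Fix one interval $[a:b]$. A relay omitted within it is omitted at $a$, is omitted at $b$, or lies in $\cW=\cB_a\cap\cA_b$. The first two kinds have a total budget of at most $2R$.

For the third kind, note that $\cW\cap\cC=\emptyset$ and $\cC\cup\{N+1\}\subseteq(\cC\cap\cA_a)\cup\cB_b$. By~\eqref{eq:flow},~\eqref{eq:core} and subadditivity,
\[
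w(\cW)=x(\cW)\le f(\cW,\cR)\le f(\cW,\cC\cap\cA_a)+f(\cW,\cB_b)+M\log(N+1).
\]
Reciprocity gives $f(\cW,\cC\cap\cA_a)=f(\cC\cap\cA_a,\cW)\le f(\cA_a,\cB_a)\le\gamma R$. Also $f(\cW,\cB_b)\le f(\cA_b,\cB_b)\le\gamma R$. Summing over the intervals,
\[
w(\cN\setminus\cC)\le4M\big(2R+2\gamma R+M\log(N+1)\big).
\]
Finally, lower the budgets on $\cC$ to $R$. This keeps $\Gamma(w)\ge R$, and the total budget is now at most $19\gamma MR+4M^2\log(N+1)$. Lemma~\ref{lem:flow} supplies the required flow.

\begin{thebibliography}{99}
\bibitem{NOF} C. Nazaroglu, A. \"Ozg\"ur, and C. Fragouli, ``Wireless network simplification: The Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{CFT} M. Cardone, C. Fragouli, and D. Tuninetti, ``On network simplification for Gaussian half-duplex diamond networks,'' arXiv:1601.05161, 2016.
\bibitem{BFO} S. Brahma, C. Fragouli, and A. \"Ozg\"ur, ``On the complexity of scheduling in half-duplex diamond networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
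\bibitem{CEFT} M. Cardone, Y. H. Ezzeldin, C. Fragouli, and D. Tuninetti, ``Network simplification in half-duplex: Building on submodularity,'' arXiv:1607.01441, 2016.
\bibitem{JMC} S. Jain, S. Mohajer, and M. Cardone, ``Best relay selection in Gaussian half-duplex diamond networks,'' arXiv:2001.02851, 2020.
\bibitem{NEOF} C. Nazaroglu, J. B. Ebrahimi, A. \"Ozg\"ur, and C. Fragouli, ``Network simplification: The Gaussian diamond network with multiple antennas,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{ESF16} Y. H. Ezzeldin, A. Sengupta, and C. Fragouli, ``Wireless network simplification: Beyond diamond networks,'' arXiv:1601.05776, 2016.
\bibitem{ESF17} Y. H. Ezzeldin, A. Sengupta, and C. Fragouli, ``Wireless network simplification: The performance of routing,'' arXiv:1711.01007, 2017.
\bibitem{KOE} R. Kolte, A. \"Ozg\"ur, and A. El Gamal, ``Capacity approximations for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
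\bibitem{BSF} S. Brahma, A. Sengupta, and C. Fragouli, ``Switched local schedules for diamond networks,'' in \emph{Proc. IEEE ITW}, 2014.
\bibitem{Bol} B. Bollob\'as, ``On generalized graphs,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 16, 1965.
\bibitem{ES} R. Eldan and M. Singh, ``Efficient algorithms for discrepancy minimization in convex sets,'' \emph{Random Structures Algorithms}, vol. 53, 2018.
\bibitem{HW} D. Haussler and E. Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol. 2, 1987.
\bibitem{Cla} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{GW} B. G\"artner and E. Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol. 25, 2001.
\bibitem{Kra} G. Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{Proc. Allerton Conf.}, 2004.
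\bibitem{PE} F. Parvaresh and R. Etkin, ``Efficient capacity computation and power optimization for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{RV} A. Raja and P. Viswanath, ``Compress-and-forward scheme for relay networks: Backward decoding and connection to bisubmodular flows,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{LKEC} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{CTKS} M. Cardone, D. Tuninetti, R. Knopp, and U. Salim, ``Gaussian half-duplex relay networks: Improved constant gap and connections with the assignment problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Edm} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\end{thebibliography}

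\end{document}
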